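# Sieve Pursuit: Sublinear-Time Recovery of Very Sparse Signals from Oversampled, Unstructured Fourier Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that recover a sparse signal from Fourier samples come in two families. The first accepts any sampling pattern with the restricted isometry property, but its running time is at least proportional to the signal length $N$. The second is much faster, but it dictates where the samples are taken. This paper shows that arbitrary patterns are compatible with sublinear time, provided that the signal is very sparse and polynomially oversampled.

Suppose that $m$ Fourier samples form a restricted isometry of order $(Cs)^\lambda$, where $\lambda>1$. After a randomized setup that depends only on the sampling matrix, our decoder attains the CoSaMP error bound at sparsity $s$, with high probability for all signals and all noise at once. Each iteration costs $N^{1/\lambda}$ times a polynomial in $m$ and $\log N$. For fixed $\lambda=2^h$, a variant has exponent $1/(h+1)$ with the setup included. A reduction from noisy random linear codes indicates why the oversampling may be hard to avoid.

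## 1. MUST A FAST DECODER CHOOSE ITS OWN SAMPLES?

A signal with a few significant entries is determined by a few of its Fourier coefficients, and nearly any choice of coefficients will do. This freedom matters because an instrument often has little control over what it observes. Sample locations may be fixed by hardware, or they may simply be random.

The CoSaMP algorithm of Needell and Tropp [17] makes full use of this freedom. It asks only that the sampling matrix preserve the lengths of sparse vectors. Each iteration, however, correlates the data with every column of the matrix. When the signal is very long and very sparse, almost all of this work is spent on empty locations.

Sparse Fourier transforms avoid the waste. They place the samples in patterns, such as arithmetic progressions, that allow many locations to be tested together. A small random set of samples contains no such patterns. Needell and Tropp record this division in their comparison of recovery methods: the algorithms that accept general samples take at least linear time, and the sublinear algorithms need special samples.

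This paper describes a method, called Sieve Pursuit, that manufactures the missing patterns. A product of several samples can be treated as a sample at the sum of their frequencies. There are many more sums than samples, so some of the sums do form a useful pattern. Multiplication weakens the significant entries, but it weakens the background faster, and the restricted isometry property measures the difference.

The result is a tradeoff between samples and time. Any polynomial excess of samples lowers the exponent of $N$, and a large enough polynomial excess makes the exponent as small as we please. We do not obtain a fixed power saving at the optimal sampling rate, and the constants are too large for practical use.

Section 2 sets up the model and states the results. Section 3 describes the algorithm. Section 4 reviews earlier work, including the ideas we borrow from coding theory and cryptanalysis. Section 5 contains the proofs.

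## 2. THE MATHEMATICS OF FOURIER SAMPLING

### 2.1. Notation

For $x\in\mathbb C^N$, the vector $x_s$ retains the $s$ entries of largest magnitude, and $x|_U$ retains the entries indexed by $U$. For an integer $r\le N$, the restricted isometry constant $\delta_r$ of an $m\times N$ matrix $\Phi$ is the least number such that

$$(1-\delta_r)\|x\|_2^2\le\|\Phi x\|_2^2\le(1+\delta_r)\|x\|_2^2$$

for every $r$-sparse $x$. Note that $\delta_r<1$ forces $r\le m$.

The data are $u=\Phi x+e$, where the signal $x$ and the noise $e$ are arbitrary. Following [17], we measure errors against the *unrecoverable energy*

$$\nu=\|x-x_s\|_2+s^{-1/2}\|x-x_s\|_1+\|e\|_2 .$$

We count exact arithmetic operations, comparisons, roundings, complex exponentials, index operations, and random draws. The symbol $O^*$ hides factors that are polynomial in $m$ and $\log N$. The logarithm $\log$ has base two.

### 2.2. Fourier sampling matrices

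A *harmonic block* is a matrix with entries $\overline{g_i\,\chi_i(j)}$. Here $g\in\mathbb C^m$ is an arbitrary vector of row weights, and the functions $\chi_i$ take one of two forms.

- **(F1)** The index $j$ ranges over a product of cyclic groups whose orders are powers of two, and each $\chi_i$ is a character.
- **(F2)** The index $j$ ranges over $\{0,\dots,N'-1\}$, and $\chi_i(j)=\exp(2\pi\mathrm i\,t_ij)$ for arbitrary real numbers $t_i$.

A *Fourier sampling matrix* is an $m\times N$ matrix made of at most $m\log N$ harmonic blocks placed side by side. It is specified by its weights and frequencies.

One block covers any selection of rows from the discrete Fourier transform of any length, from the Walsh–Hadamard transform, or from a multidimensional transform with dyadic sides. It also covers nonequispaced samples of a trigonometric polynomial. Several blocks cover weighted Fourier samples of an image in a periodic wavelet basis, since each subband consists of translates of one function. This is a standard model of compressive imaging [14].

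For random patterns we use a theorem of Haviv and Regev [9]. Take an $N\times N$ unitary matrix whose entries are $O(N^{-1/2})$. Choose $m$ rows independently and uniformly, and scale them by $\sqrt{N/m}$. Then, with high probability,

$$\delta_r\le0.1\quad\text{for some}\quad m=O(r\log^2r\,\log N).\tag{1}$$

### 2.3. Signal reconstruction via Sieve Pursuit

Four questions guide the discussion.

1. Which sampling patterns does the decoder accept?
2. Does one decoder handle every signal and every noise vector?
3. How do time and storage grow with $N$?
4. How many samples does the speed cost?

Throughout the paper, $C=2^{16}$.

**THEOREM A (SIEVE PURSUIT).** *Let $\Phi$ be an $m\times N$ Fourier sampling matrix. Let $s\ge1$ and $\lambda\ge1$, and suppose that*

$$\delta_r\le0.1\quad\text{for some }r\text{ with}\quad(Cs)^\lambda\le r\le N.\tag{2}$$

*There is a randomized setup procedure, depending only on $\Phi$ and these parameters, with expected running time $O^*(N^{\max\{1/\lambda,\,1/2\}})$. With probability at least $1-1/N$, it produces a deterministic decoder with the following property.*

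*For every $x$ and $e$, and for every $I\ge0$, running $I$ iterations on $u=\Phi x+e$ gives an $s$-sparse vector $a$ with*

$$\|x-a\|_2\le2^{-I}\|x\|_2+6\nu.\tag{3}$$

*Each iteration takes time $O^*(N^{1/\lambda})$, and the decoder occupies storage $O^*(N^{1/\lambda})$. The hidden polynomials do not depend on $\lambda$.*

When $\lambda\le2$, the setup has the same exponent as one iteration. For larger $\lambda$, a second version balances the two costs.

**THEOREM B (SETUP INCLUDED).** *Fix an integer $h\ge1$. Suppose that a Fourier sampling matrix satisfies (2) with $\lambda=2^h$. Then the recovery guarantee of Theorem A holds with expected setup time, time per iteration, and decoder storage all $O^*(N^{1/(h+1)})$. The hidden polynomials depend on $h$.*

These results answer the four questions as follows.

1. The pattern is arbitrary, subject to (2). It may be random, explicit, or chosen by an adversary.

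2. The guarantee is uniform. The signal and the noise may depend on the matrix and on the outcome of the setup. The bound (3) has the same form as the CoSaMP bound.

3. For each fixed $\lambda>1$ there is a $c>0$ such that the setup and each iteration cost $O(N^{1-c})$ whenever $m\le N^c$.

4. By (1), for fixed $\lambda$, it suffices to take
$$m=O\big(s^\lambda\log^2(2s)\log N\big)$$
uniformly random rows of the discrete Fourier transform. For example, about $s^{3/2}\log N$ random samples give time $N^{2/3}\operatorname{poly}(s,\log N)$.

The tradeoff can also be read with the matrix held fixed. Suppose that the sorted entries of $x$ satisfy $|x|_{(i)}\le i^{-1/p}$ for a fixed $p\in(0,1)$, and that $e=0$. When $\delta_r\le0.1$, CoSaMP reaches error $O(r^{1/2-1/p})$. Given $\alpha\in(0,1]$ with $r^\alpha\ge C$, apply Theorem A with $\lambda=1/\alpha$ and $s=\lfloor r^\alpha/C\rfloor$. After the setup, we reach error $O(r^{\alpha(1/2-1/p)})$ in time $O^*(N^\alpha)$.

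### 2.4. Is the oversampling necessary?

We have no unconditional lower bound. We can show that a faster decoder would have consequences for a much studied problem.

Let $N=2^n$, and let $\chi_1,\dots,\chi_m$ be independent uniform characters of $\mathbb Z_2^n$. For $0<\beta\le0.1$, consider two distributions on $\mathbb R^m$:

$$y_i=s^{-1/2}\chi_i(j)+\beta\,\xi_i\qquad\text{and}\qquad y_i=s^{-1/2}\epsilon_i+\beta\,\xi_i.\tag{4}$$

Here $j$ is uniform, the $\epsilon_i$ are random signs, and the $\xi_i$ are standard normal, all independent. The first distribution is a codeword of a random linear code after a Gaussian channel. The second sends unstructured signs through the same channel.

**THEOREM C (REDUCTION).** *Let $\Phi_{ij}=m^{-1/2}\chi_i(j)$, where $m\ge C'sn$ and $C'$ is a sufficiently large absolute constant. Suppose that the following event has probability at least $0.9$ over the matrix and any setup. The matrix has $\delta_{2s}\le0.1$, and a given decoder finds, in time $\mathcal T$, an $s$-sparse $a$ with $\|x-a\|_2\le1/4$ whenever $x$ is $s$-sparse, $\|x\|_2\le\sqrt s$, and $\|e\|_2\le2\beta$.*

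*Then, given the characters and the same setup, the distributions (4) can be distinguished with advantage at least $1/(2s)$ in time $\mathcal T+O(smn)$.*

For fixed $\beta$, the channel has capacity of order $1/s$. Suppose that a decoder ran in time $O^*(N^{0.99})$ with $m=s^{1+o(1)}\log N$ for growing $s=N^{o(1)}$. It would detect codewords at rates within a factor $s^{o(1)}$ of capacity, exponentially faster than exhaustive search. We know of no such test.

## 3. THE SIEVE PURSUIT ALGORITHM

### 3.1. Description of algorithm

The outer loop is iterative hard thresholding [2]. Its one expensive step is to locate the large entries of the proxy $\Phi^*v$, where $v$ is the vector of residual samples. Sieve Pursuit locates them without forming the proxy.

**Algorithm 1: Sieve Pursuit**

```
Input:  samples u, sparsity s, iteration count I, stored sieves
Output: an s-sparse approximation a

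a ← 0
repeat I times
    v ← u − Φa                      { Residual samples }
    W ← Search(v)                   { Sieve; empty if v = 0 }
    U ← W ∪ supp(a)                 { Merge }
    b ← a + (Φ*v) restricted to U   { Partial proxy }
    a ← b_s                         { Prune }
```

The search treats each harmonic block separately and regards its indices as elements of a group. It keeps a short list of cosets that may contain a large proxy entry. A *sieve* replaces each coset by a few cosets of a smaller subgroup. The search ends when the cosets are single points.

To see why a sieve can be fast, normalize $\|v\|_2=1$. The entries we want have squared magnitude at least about $1/s$. By the restricted isometry property, all but $r$ entries have squared magnitude at most about $1/r$.

Now raise the proxy to the power $w$, where $r^w\approx N$. The entire background then has bounded energy, while each wanted entry has energy at least about $s^{-w}$. If we divide the indices into roughly

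$$s^w\approx N^{1/\lambda}$$

buckets, a wanted entry stands out from the background in its bucket.

The powered proxy is a sum over $w$-tuples of samples. To compute one statistic per bucket, we need only the tuples whose frequencies add up to an element of one coset. These tuples do not depend on $v$, so we can find them in advance.

### 3.2. Implementation

A *plan* is a random list of such tuples. It is built and used in three steps.

**Drawing.** Draw $2^h$ lists of $T_0$ random tuples each.

**Merging.** Merge the lists in pairs, through $h$ rounds. Each merge keeps the concatenations whose frequency sum lies in a randomly selected coset. The merged lists have expected length $T$.

**Voting.** Given $v$, multiply the samples in each tuple of the final list and apply one small fast Fourier transform (FFT). The plan votes for the buckets where the result is large.

A sieve consists of polynomially many independent plans. Table 1 gives the sizes.

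**Table 1. Sizes and costs, up to factors $O^*(1)$**

| | Theorem A | Theorem B |
|---|---|---|
| Rounds of merging | $1$ | $h$ |
| Initial lists (setup only) | $N^{1/2}$ | $N^{1/(h+1)}$ |
| Merged lists | $N^{1/\lambda}$ | $N^{1/(h+1)}$ |
| FFT length | $N^{1/\lambda}$ | $N^{1/(h+1)}$ |
| Other steps of Algorithm 1 | $1$ | $1$ |

**THEOREM 1 (IDENTIFICATION).** *Adopt the hypotheses of Theorem A or Theorem B. With probability at least $1-1/N$, the setup produces a search procedure with the following property. For every nonzero $v\in\mathbb C^m$, it returns a set $W$ of $O^*(1)$ indices such that*

$$W\supseteq\Big\{j:\ |(\Phi^*v)_j|\ge\frac{\|v\|_2}{8\sqrt s}\Big\}.\tag{5}$$

*The setup, the search, and the storage obey the bounds of the corresponding theorem.*

### 3.3. Error reduction bound

The entries that the search misses are too small to obstruct convergence.

**THEOREM 2 (ERROR REDUCTION).** *Suppose that $\delta_{3s}\le0.1$ and that every search with $v\ne0$ satisfies (5). Then the output of Algorithm 1 satisfies (3).*

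Evaluating the proxy on $U$ costs $O^*(|U|)$, and updating the samples costs $O^*(s)$. Since $r\ge3s$, Theorems 1 and 2 together imply Theorems A and B.

## 4. RELATED WORK

Three lines of research bear on this paper.

**Recovery from general samples.** CoSaMP [17] and iterative hard thresholding [2] work for every matrix with a small restricted isometry constant. Both write down a proxy of length $N$. Choi, Iwen, and Krahmer [5] replace this step with a sublinear search, as we do, but their search uses specially arranged samples.

**Sparse Fourier transforms.** The algorithms in [4, 7, 8, 10, 11] run in time polynomial in $s$ and $\log N$, often nearly linear in $s$. They choose their own sample locations, and they remain far preferable when that is possible. Our descent through cosets follows Kushilevitz and Mansour [15]. Zou [20] gives a sublinear method for data in which a fraction of the samples is available. One can also fill the missing samples with zeros and run a sparse transform. That approach needs about $sN/m$ buckets, so its cost remains $N^{1-o(1)}$ when $m=N^{o(1)}$.

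**Noisy parities and codes.** The mechanisms in our sieve come from this area.

- Blum, Kalai, and Wasserman [1] cancel blocks of coordinates by combining samples. Wagner [19] organizes such cancellations as a tree of lists.
- Lyubashevsky [16] creates additional samples from random sums.
- Bleichenbacher's method, described in [6], follows cancellations with an FFT. So does the statistical decoding of Carrier et al. [3].
- Valiant [18] and Karppa, Kaski, and Kohonen [12] use powers to separate large correlations from a background.

Our exponents are the ones that a count of list sizes suggests for random parities with independent noise.

The closest rigorous antecedent that we know is due to Kopparty and Saraf [13]. They use sums of coordinates to decode sparse codes of small bias under adversarial errors. They also obtain a subexponential list decoder for random linear codes.

Our contribution is to establish the exponents from the restricted isometry property alone, for every $\lambda>1$, and uniformly over the data. Neither random samples nor independent noise can be assumed here, since the residual depends on the matrix. Lemma 1 replaces those assumptions with an exact recursion for second moments.

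**Table 2. Recovery from Fourier samples**

| | CoSaMP | Sparse transforms | Sieve Pursuit |
|---|---|---|---|
| Sample locations | Any, with RIP | Chosen by algorithm | Any, with RIP |
| Order of RIP | $4s$ | Not required | $(Cs)^\lambda$ |
| Uniform guarantee | Yes | Varies | Yes |
| Power of $N$ in decoding time | $1$ | $0$ | $1/\lambda$, after setup |

## 5. PROOF OF RESULTS

Sections 5.1–5.4 prove Theorem 1. We assume (2), fix one harmonic block, and let $v$ be a unit vector.

### 5.1. Consequences of the RIP

Every column of the block has norm $\|g\|_2$, so $0.9\le\|g\|_2^2\le1.1$. Any $r$ entries of $\Phi^*v$ have total energy at most $1.1$. Therefore

$$\#\{j:\ |(\Phi^*v)_j|^2>2/r\}<r.\tag{6}$$

Let $R$ be the least power of two that is at least $14r^{3/2}$. Thus $R=O(m^{3/2})$.

**PROPOSITION 1 (FEW LARGE VALUES).** *There is a product $G$ of cyclic groups of dyadic order, with $|G|\le4\pi N\sqrt r$, that contains the index set of the block. There are also characters $\psi_1,\dots,\psi_m$ of $G$ such that*

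$$p_v(j)=\frac23\sum_{i=1}^mg_iv_i\psi_i(j)$$

*has two properties for every unit vector $v$.*

*(a) Each index $j$ of the block with $|(\Phi^*v)_j|\ge1/(8\sqrt s)$ is* **heavy**, *meaning that $|p_v(j)|\ge1/(16\sqrt s)$.*

*(b) At most $R$ elements of $G$ are* **visible**, *meaning that $|p_v(j)|>2/\sqrt r$.*

*Proof.* In case (F1), take the given group and $\psi_i=\chi_i$, and use (6).

In case (F2), let $M$ be the least power of two that is at least $2\pi N'\sqrt r$, and take $G=\mathbb Z_M$. Define $\psi_i$ by rounding $t_i$ to the nearest multiple of $1/M$. For $0\le j<N'$ we have $|\psi_i(j)-\chi_i(j)|\le\pi N'/M$.

Given $j_0\in G$, set $v_i'=v_i\psi_i(j_0)$. This is another unit vector, and Cauchy–Schwarz gives

$$\Big|p_v(j_0+j)-\tfrac23(\Phi^*v')_j\Big|\le\frac1{2\sqrt r}\qquad(0\le j<N').$$

The choice $j_0=0$ proves (a), since $r\ge2^{16}s$. By (6), each run of $N'$ consecutive elements contains fewer than $r$ visible ones. At most $14\sqrt r$ such runs cover $G$, which proves (b). □

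Every heavy element is visible. We also have $|p_v(j)-p_{v'}(j)|\le\|v-v'\|_2$ for all $v$ and $v'$.

We next write $p_v$ as an expectation. Draw a row $i$ with probability

$$\omega_i=\frac{|g_i|^2}{2\|g\|_2^2}+\frac1{2m},\qquad\text{and set}\qquad z_i=\frac{2g_iv_i}{3\omega_i}.$$

The distribution does not depend on $v$. It satisfies

$$\mathbb E\,z_i\psi_i(j)=p_v(j),\qquad\mathbb E|z_i|^2\le1,\qquad|z_i|\le\sqrt m\,|v_i|.\tag{7}$$

Indeed, $\mathbb E|z_i|^2\le\frac89\|g\|_2^2$. The last bound follows from $\omega_i\ge|g_i|/(\|g\|_2\sqrt m)$.

### 5.2. Moments of a plan

All our subgroups of $G$ are products of subgroups of its cyclic factors. Their quotients, and the restrictions of characters to them, are therefore explicit. Each nontrivial such subgroup contains another of index two.

Define

$$\sigma=\lceil\log(1024s)\rceil,\qquad\rho=\lceil\lambda\sigma\rceil,\qquad q=2^h,\qquad\zeta=\log\big(128(16R)^q\big).$$

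We take $h=1$ for Theorem A. All four quantities are integers, and (2) gives

$$2^\rho\le2(2048s)^\lambda\le r/16.\tag{8}$$

For an integer $k\ge1$, put

$$w=qk,\qquad T_0=2^{\rho k},\qquad T_1=\dots=T_h=T=2^{\zeta+\sigma w},\qquad D_\ell=T_{\ell-1}^2/T_\ell.$$

Fix a subgroup $A$ of $G$. Assume for now that there is a chain

$$\{0\}=K_0\subseteq K_1\subseteq\dots\subseteq K_h\subsetneq A,\qquad[K_\ell:K_{\ell-1}]=D_\ell.\tag{9}$$

Section 5.4 chooses $k$ so that this chain exists.

For a tuple $\tau$ of row indices, let $z_\tau$ be the product of the corresponding $z_i$. Let $\psi_\tau$ be the product of the corresponding characters. A list of level $\ell$ carries a *label*, which is a character of $K_\ell$. The character of every tuple in the list restricts to this label. The lists are constructed as follows.

- **Level $0$.** Draw $T_0$ tuples of length $k$, with all entries independent and distributed according to $\omega$. The label is trivial.
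- **Level $\ell$.** Build two independent lists of level $\ell-1$, with labels $\kappa'$ and $\kappa''$. Choose $\kappa$ uniformly among the $D_\ell$ extensions of $\kappa'\kappa''$ to $K_\ell$. Keep each concatenation of a tuple from the first list and a tuple from the second whose character restricts to $\kappa$.

A plan is a list of level $h$. Each concatenation survives with probability $1/D_\ell$, so a list of level $\ell$ has expected length $T_\ell$. Associate with it the function

$$P_\ell(j)=\frac1{T_\ell}\sum_\tau z_\tau\psi_\tau(j),\qquad j\in A.$$

Since $P_\ell(j+d)=\kappa(d)P_\ell(j)$ for $d\in K_\ell$, the modulus $|P_\ell|$ is constant on each coset $B$ of $K_\ell$. We denote this value by $|P_\ell(B)|$ and write $Q_\ell(B)=\mathbb E|P_\ell(B)|^2$.

**LEMMA 1 (MERGING).** *We have $\mathbb EP_\ell(j)=p_v(j)^{2^\ell k}$. Moreover,*

$$Q_0(\{j\})\le|p_v(j)|^{2k}+\frac1{T_0}\qquad\text{and}\qquad Q_\ell(B)=\sum_{B'\subseteq B}Q_{\ell-1}(B')^2,$$

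*where $B'$ ranges over the $D_\ell$ cosets of $K_{\ell-1}$ in $B$.*

*Proof.* By (7), the value $P_0(j)$ is an average of $T_0$ independent variables. Each has mean $p_v(j)^k$ and second moment at most one. This settles level zero.

Condition on the two input lists of a merge. Let $P'$ and $P''$ be their functions, and put $F=P'P''$. Group the terms of $F$ by the restriction of their characters to $K_\ell$. This gives

$$F=\sum_\kappa F_\kappa,\qquad F_\kappa(j+d)=\kappa(d)F_\kappa(j)\quad(d\in K_\ell).$$

The function of the merged list is $D_\ell F_\kappa$ for a uniform $\kappa$. Its conditional mean is therefore $F$.

By orthogonality of characters, its conditional second moment at $j\in B$ is

$$D_\ell\sum_\kappa|F_\kappa(j)|^2=\frac{D_\ell}{|K_\ell|}\sum_{d\in K_\ell}|F(j+d)|^2=\sum_{B'\subseteq B}|P'(B')|^2\,|P''(B')|^2.$$

Take expectations and use the independence of the two lists. □

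This recursion is deterministic, so a pointwise bound on $p_v$ is enough to control it. Define

$$X_v=\{j\in A:\ |p_v(j)|^2>2^{-\rho}\},\qquad\gamma=\tfrac14(4R)^{-q},\qquad\theta=\tfrac12\,2^{-\sigma w/2}.$$

By (8), each element of $X_v$ is visible. Hence $|X_v|\le R$.

**LEMMA 2 (SEPARATION).** *Let $B$ be a coset of $K_h$ in $A$.*

*(a) If $|p_v(j)|^2\ge2^{-\sigma}$ for some $j\in B$, then $\mathbb P\{|P_h(B)|\ge\theta\}\ge\gamma$.*

*(b) If $B\cap X_v=\emptyset$, then $\mathbb P\{|P_h(B)|\ge\theta/2\}\le\gamma/4$.*

*Proof.* For a coset $B$ at any level, put $f(B)=\sum_{j\in B\cap X_v}|p_v(j)|^{2k}$. We claim that

$$Q_\ell(B)\le c_\ell\big(T_\ell^{-1}+f(B)^{2^\ell}\big),\qquad c_\ell=\tfrac12\,4^{2^\ell}.\tag{10}$$

Outside $X_v$ we have $|p_v(j)|^{2k}\le1/T_0$, so the claim holds at level zero. For the induction step, Lemma 1 gives

$$Q_\ell(B)\le2c_{\ell-1}^2\Big(\frac{D_\ell}{T_{\ell-1}^2}+\sum_{B'\subseteq B}f(B')^{2^\ell}\Big).$$

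Here $2c_{\ell-1}^2=c_\ell$ and $D_\ell/T_{\ell-1}^2=1/T_\ell$. The numbers $f(B')$ are nonnegative and sum to $f(B)$. This proves (10).

For (a), let $\mu$ be the maximum of $|p_v|^2$ on $B$. Then $f(B)\le R\mu^k$ and $1/T\le\mu^w$. Thus

$$Q_h(B)\le(4R)^q\mu^w.$$

Applying the formula for the mean at a maximizer shows that $\mathbb E|P_h(B)|\ge\mu^{w/2}$. By Cauchy–Schwarz,

$$\mu^{w/2}\le\tfrac12\mu^{w/2}+Q_h(B)^{1/2}\,\mathbb P\big\{|P_h(B)|\ge\tfrac12\mu^{w/2}\big\}^{1/2}.$$

The probability is therefore at least $\gamma$. Finally, $\mu^{w/2}/2\ge\theta$.

For (b), we have $f(B)=0$. Markov's inequality bounds the probability by

$$\frac4{\theta^2}\cdot\frac{4^q}{2T}=\frac{8\cdot4^q}{2^\zeta}=\frac\gamma4.\qquad\square$$

### 5.3. One sieve for all residuals

Let $K\subseteq A$ be subgroups. An *$(A,K)$-sieve* is a deterministic procedure that takes any unit vector $v$ and returns cosets of $K$ in $A$. It must return every coset that contains a heavy element. Every coset that it returns must contain a visible element.

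One FFT on $A$ gives an $(A,\{0\})$-sieve of cost $O^*(|A|)$. We call this the *direct sieve*.

**LEMMA 3 (VOTING).** *Assume (9). In expected time $O^*(T_0+T)$, one can construct a procedure that is an $(A,K_h)$-sieve with probability at least $1-1/(N^2|G|)$. Its running time and storage are $O^*(T+[A:K_h])$.*

*Proof.* Set

$$\varepsilon=\min\Big\{r^{-1/2},\ \frac{\gamma\theta}{64\,w\,m^{w/2}}\Big\},\qquad J=\Big\lceil\frac{12}\gamma\ln\big((3/\varepsilon)^{2m}N^2|G|^2\big)\Big\rceil.$$

Our choice of $k$ will satisfy $k\le\log|G|$. Consequently $\ln(1/\varepsilon)$ and $J$ are both $O^*(1)$.

Draw $J$ independent plans. Replace any plan with more than $16T/\gamma$ tuples by an empty list. By Markov's inequality, each plan is replaced with probability at most $\gamma/16$.

A plan votes for $B$ if $|P_h(B)|\ge3\theta/4$. The procedure returns the cosets that receive at least $\gamma J/2$ votes.

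*Correctness on a net.* Take an $\varepsilon$-net of the unit sphere of $\mathbb C^m$ with at most $(3/\varepsilon)^{2m}$ points. Fix a net point $v^\circ$ and a coset $B$.

If Lemma 2(a) applies, each stored plan reaches level $\theta$ with probability at least $15\gamma/16$. If Lemma 2(b) applies, each reaches level $\theta/2$ with probability at most $\gamma/4$.

By Chernoff's bounds, the number of such plans is at least $\gamma J/2$ in the first case and less than $\gamma J/2$ in the second. Each assertion fails with probability at most $\mathrm e^{-\gamma J/12}$. A union bound makes them hold for all net points and cosets, except with probability $1/(N^2|G|)$.

*Correctness everywhere.* Let $v^\circ$ be a net point within distance $\varepsilon$ of $v$. By (7) and a telescoping sum, each product $z_\tau$ changes by at most $w\,m^{w/2}\varepsilon$. The function of each stored plan therefore changes by at most

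$$\frac{16}\gamma\,w\,m^{w/2}\varepsilon\le\frac\theta4.$$

Suppose that $j\in B$ is heavy for $v$. Then $|p_{v^\circ}(j)|\ge1/(32\sqrt s)$, so Lemma 2(a) applies at $v^\circ$. Hence $B$ is returned.

Suppose instead that $B$ has no element visible for $v$. Then $|p_{v^\circ}|^2\le9/r\le2^{-\rho}$ throughout $B$, so Lemma 2(b) applies at $v^\circ$. Hence $B$ is not returned.

*Cost of the setup.* To perform a merge, sort one list by the restriction of its characters to $K_\ell$. For each tuple of the other list, look up the required restriction. Up to factors $O^*(1)$, the work is the sum of the input and output lengths. The expected total is $O^*(T_0+T)$.

*Cost of a vote.* Choose a tuple $\tau_0$ in a nonempty plan. Each $\psi_\tau\overline{\psi_{\tau_0}}$ is trivial on $K_h$, so it defines a character of $A/K_h$. Accumulate the coefficients $z_\tau/T$ at these characters. One FFT on $A/K_h$ then gives every value $|P_h(B)|$. □

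### 5.4. Choice of parameters: proof of Theorem 1

Write $|A|=2^n$ and $t=\zeta+q\sigma k$, so that $T=2^t$. Choose the largest integer $k$ for which

$$2\rho k+(h-1)t\le n.\tag{11}$$

If $2\rho k<t$, we use the direct sieve.

Suppose that $2\rho k\ge t$. In both theorems $2\rho\ge q\sigma$, so $1\le k\le n$. Each $D_\ell$ is then a nonnegative integer power of two, and

$$\log(D_1\cdots D_h)=2\rho k+(h-2)t\le n-t.$$

Hence a chain (9) exists, and we use Lemma 3. We now check the costs in the two settings.

*Theorem A.* Here $h=1$, $q=2$, and $k=\lfloor n/(2\rho)\rfloor$. In particular, $2\sigma k\le n/\lambda$. When Lemma 3 is used,

$$T_0\le|A|^{1/2},\qquad T\le2^\zeta|A|^{1/\lambda},\qquad[A:K_1]\le2^{2\rho}T.$$

When the direct sieve is used,

$$n<2\rho+2\rho k<2\rho+\zeta+n/\lambda.$$

Both $2^\rho$ and $2^\zeta$ are bounded by absolute polynomials in $m$. In either case, then, the sieve costs $O^*(N^{1/\lambda})$ and has the stated setup time.

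*Theorem B.* Here $\rho=q\sigma$ and $t=\zeta+\rho k$. By (11), we have $(h+1)\rho k\le n$. When Lemma 3 is used, the maximality of $k$ gives

$$T_0\le T\le2^\zeta|A|^{1/(h+1)},\qquad[A:K_h]\le2^{(h+1)\rho}T.$$

When the direct sieve is used, $\rho k<\zeta$. Maximality then gives $n<2h\zeta+(h+1)\rho$, so $|A|=O^*(1)$.

*The search.* Start with $A=G$ and build a sieve. Replace $A$ by the subgroup of that sieve, and repeat until the subgroup is trivial. There are at most $\log|G|$ applications of Lemma 3 per block, and at most $N$ blocks. All the sieves are therefore correct with probability at least $1-1/N$.

Given $v$, normalize it and begin with the single coset $G$. To refine a surviving coset $j_0+A$, apply the stored sieve to the unit vector $v'$ with entries $v_i\psi_i(j_0)$. Then translate the returned cosets by $j_0$. This is valid because

$$p_{v'}(j)=p_v(j_0+j).$$

No heavy element is ever lost. The surviving cosets at each stage are disjoint, and each contains a visible element. By Proposition 1(b), there are at most $R$ of them. Thus each sieve is called at most $R$ times.

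At the end, discard the points that do not index columns of the block. Let $W$ be the union of the remaining points over all blocks. It has $O^*(1)$ elements, and Proposition 1(a) gives (5). □

### 5.5. Iteration invariant: proof of Theorem 2

We use the reduction to the sparse case in [17, Lemma 5]. It states that, when $\delta_s\le0.1$, one can write $u=\Phi x_s+\tilde e$ with

$$\|\tilde e\|_2\le1.05\big(\|x-x_s\|_2+s^{-1/2}\|x-x_s\|_1\big)+\|e\|_2\le1.05\,\nu.$$

Consider an iteration that takes $a$ to $a'=b_s$. Put $d=x_s-a$ and $y=\Phi^*v$, so that $v=\Phi d+\tilde e$. Let $\Gamma$ be the union of the supports of $x_s$, $a$, and $a'$. It has at most $3s$ elements.

The vector $a'$ is a best $s$-sparse approximation of $b|_\Gamma$. Therefore

$$\|x_s-a'\|_2\le2\|b|_\Gamma-x_s\|_2\le2\|(y-d)|_\Gamma\|_2+2\|y|_{\Gamma\setminus U}\|_2.$$

The restricted isometry property bounds the first norm on the right:

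$$\|(y-d)|_\Gamma\|_2\le0.1\|d\|_2+1.05\|\tilde e\|_2.$$

The set $\Gamma\setminus U$ lies in the support of $x_s$ and avoids $W$. By (5),

$$\|y|_{\Gamma\setminus U}\|_2\le\tfrac18\|v\|_2\le\tfrac18\big(1.05\|d\|_2+\|\tilde e\|_2\big).$$

Combining these estimates gives

$$\|x_s-a'\|_2\le0.5\,\|x_s-a\|_2+2.35\,\|\tilde e\|_2.$$

After $I$ iterations, the distance to $x_s$ is at most $2^{-I}\|x\|_2+4.7\|\tilde e\|_2$. Adding $\|x-x_s\|_2\le\nu$ proves (3). □

### 5.6. The reduction: proof of Theorem C

We use a standard hybrid argument. For $0\le\ell\le s$, let $\mathcal H_\ell$ be the joint distribution of $\Phi$ and the vector

$$u_i=\frac1{\sqrt m}\Big[\frac1{\sqrt s}\sum_{c\le\ell}\chi_i(j_c)+\frac1{\sqrt s}\sum_{\ell<c\le s}\epsilon_{ic}+\beta\xi_i\Big].$$

The indices $j_c$ and the signs $\epsilon_{ic}$ are independent and uniform. Run the decoder on $u$ for time $\mathcal T$. Accept if it returns an $s$-sparse $a$ with $\|u-\Phi a\|_2\le1/2$.

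Under $\mathcal H_s$, we have $u=\Phi x+e$, where $x$ is $s$-sparse and $\|x\|_2\le\sqrt s$. With probability at least $0.95$, we also have $\|e\|_2\le2\beta$. When this occurs together with the event in the hypothesis,

$$\|u-\Phi a\|_2\le1.05/4+0.2<1/2.$$

The acceptance probability is therefore at least $0.85$.

Under $\mathcal H_0$, the vector $u$ is independent of $\Phi$. Its coordinates are independent and subgaussian, with variance and variance proxy $(1+\beta^2)/m$. By Chebyshev's inequality, $\|u\|_2^2\ge0.9$ with probability at least $0.95$.

There are at most $N^s$ real subspaces spanned by $s$ columns. The unit sphere of each has a $\frac12$-net with at most $5^s$ points. Hence the projection of $u$ on every one of these subspaces has norm at most $1/2$, except with probability

$$(5N)^s\mathrm e^{-m/33}\le0.05.$$

On these two events, $u$ is at distance more than $1/2$ from all the subspaces. Complex coefficients cannot reduce the distance, because $u$ and $\Phi$ are real. The acceptance probability is at most $0.1$.

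Now take a vector $y$ from one of the distributions (4). Choose $\ell$ uniformly from $\{1,\dots,s\}$. Add $\ell-1$ independent codewords and $s-\ell$ independent sign vectors, each scaled by $s^{-1/2}$, and divide by $\sqrt m$.

The result follows $\mathcal H_\ell$ in the first case and $\mathcal H_{\ell-1}$ in the second. The differences of the acceptance probabilities telescope, so the advantage is at least $0.75/s$. □
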